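# An H-Theorem for Individual Runs of Bayesian Induction, and the Possible Curves of Inductive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian induction is studied for independent, identically distributed data whose law is drawn from the prior. The error at each stage is the relative entropy of the true law with respect to the Bayesian forecast. An H-theorem is proved for the individual run. With probability at least $1-\varepsilon$, over every interval beginning at a stage $a$, the net excess of the error above its lowest level up to $a$ is at most $C\log^2((a+2)/\varepsilon)$. The constant is universal, and the squared logarithm of $a$ cannot be improved. When one datum carries finite information, a finer bound holds for the expected error under all but a prior fraction $\varepsilon$ of the laws, and the possible mean learning curves are determined exactly. So are the mean curves of the inductive entropy, for countably many hypotheses with finite prior entropy. Finally, the rescaled limits of individual entropy paths are characterized for finite models over a fixed number of stages.

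## 1. Introduction and survey of results

• *A. Two questions raised by the inverse H-theorem*

Watanabe [1] sought a second law for induction. He measured ignorance by the entropy of the credibilities, that is, of the posterior probabilities of the hypotheses. He proved that this inductive entropy eventually decreases when the observed frequencies are replaced by their ideal values. An actual series of observations fluctuates about that curve. For the uncertainty about the next outcome he found no general trend, and he left the balance among these quantities as a problem.

The force of Boltzmann's H-theorem is that it describes a single sample of gas. This suggests two questions. Is there a quantity that decreases, apart from small fluctuations, in a single run of *every* Bayesian learner? And what is the complete list of laws obeyed by the inductive entropy?

We answer the first question affirmatively. We answer the second exactly for the mean, and in a scaling limit for individual runs. Throughout, the data are independent given the true hypothesis, and that hypothesis is drawn from the prior. Laws lying outside the model are not treated.

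• *B. Results*

(1) *The individual run.* The quantity that obeys a universal H-theorem is the relative entropy $R^{(\nu)}$ of the true law with respect to the forecast at stage $\nu$. By Theorem 1, with high probability a rise of height $\delta$ above an earlier level can last only $O(\delta^{-1}\log^2\nu)$ stages. The number of hypotheses, their dimension and their prior weights do not enter. The order $\log^2\nu$ is attained.

(2) *The individual law.* Suppose one datum carries finite information. For most true laws, the expected cumulative error $D(\nu)$ lies within $O(\log(2+D(\nu))+\log\log\nu)$ of a concave function (Theorem 2).

(3) *The mean.* Apart from the case in which learning ends with the first datum, a real sequence is a mean learning curve exactly when it decreases strictly to zero and its decrements do not vanish faster than exponentially (Theorem 3).

(4) *The inductive entropy in a single run.* This entropy can rise on the scale of its initial value. Over a fixed number of stages, its rescaled limits for finite models are exactly the non-negative processes with a fixed starting point that decrease and are convex in conditional mean (Theorem 4). With equal prior credibilities, a balance equation traces its rises to changes in the estimated entropy of the law, up to a fluctuation term (Theorem 5).

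• *C. Relation to earlier work*

Lindley [2] proved that the mean information is increasing and concave in the sample size, and DeGroot [3] extended the mean decrease to concave measures of uncertainty. Under a fixed law, the expected error need not decrease [4], nor need the expected credibility of a false hypothesis [5]. Recent work obtains monotone expected learning curves by altering the learner [6]. Rates for the Bayesian learner itself are known under parametric or metric assumptions [7]. We know of no earlier model-free statement that its error is nearly monotone along individual runs.

Our starting point is the inequality of Ville and Barron [8]: no rival is likely to beat the Bayesian forecaster by much in *realized* logarithmic loss. We need a counterpart for relative entropies, with unbounded likelihood ratios. Its proof combines three known devices: a Hellinger supermartingale, the averaging of two forecasts, and a second-order exponential inequality [9]. The closest bound is that of Lattimore, Hutter and Sunehag [10]. It also involves a product of two logarithms, but it concerns countable classes and grows with the reciprocal prior weight of the truth. Statements valid for most laws, as in Theorem 2, are familiar from universal coding [11].

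For finitely many variables, the closure of the set of symmetric entropy functions is known to be described by monotonicity and concavity [12]. Theorem 3 concerns infinite sequences and exact attainment, where a further condition appears. Mean entropy balances in a question-and-answer model are studied in [13]. Our constructions use the polynomial laws of Watanabe's Example 1 in Section 2C of [1], together with Shamir's secret sharing [14].

## 2. Basic concepts and a comparison inequality

• *A. Definitions*

A *model* consists of a prior $q^{(0)}$ on hypotheses $I$ and jointly measurable densities $p(x|I)$ with respect to a $\sigma$-finite measure. Both spaces are standard Borel. The true hypothesis $I$ is drawn from $q^{(0)}$, and $X_1,X_2,\ldots$ are drawn independently from $p(\cdot|I)$. Logarithms are natural, and $C,c$ denote positive universal constants, except where $c$ is used as a stage.

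The evidence $\mathfrak B^{(\nu)}=(X_1,\ldots,X_\nu)$ determines the credibilities $q^{(\nu)}$ by Bayes' theorem. The *forecast*, the *error* and the *mean learning curve* are

$$p^{(\nu)}(x)=\int p(x|I')\,q^{(\nu)}(dI'),\qquad R^{(\nu)}=\mathrm{KL}\big(p(\cdot|I)\,\|\,p^{(\nu)}\big),\qquad g_\nu=\mathbb E R^{(\nu)}. \tag{2.1}$$

Write MI for mutual information. If $g_0<\infty$, the chain rule gives

$$g_\nu=\mathrm{MI}(I;X_{\nu+1}|\mathfrak B^{(\nu)}),\qquad g_\nu-g_{\nu+1}=\mathrm{MI}(X_{\nu+1};X_{\nu+2}|\mathfrak B^{(\nu)})\ge0 . \tag{2.2}$$

For countable spaces we use the terms of [1]. The *inductive entropy* $U^{(\nu)}$ is the entropy of $q^{(\nu)}$. The *extent* $E(I)$ is the entropy of $p(\cdot|I)$, and $\langle E\rangle^{(\nu)}$ is its average under $q^{(\nu)}$. The entropy of $p^{(\nu)}$ is $E^{(\nu)}$. A hypothesis is *homogenized* if its law is uniform on a finite set. Whenever the entropies concerned are finite,

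$$\mathbb E[R^{(\nu)}|\mathfrak B^{(\nu)}]=U^{(\nu)}-\mathbb E[U^{(\nu+1)}|\mathfrak B^{(\nu)}]=E^{(\nu)}-\langle E\rangle^{(\nu)} . \tag{2.3}$$

Thus $R^{(\nu)}$ is the individual counterpart of the rate at which inductive entropy is removed.

We use Ville's inequality in the following form: a non-negative supermartingale starting at 1 ever exceeds $e^{\ell}$ with probability at most $e^{-\ell}$.

• *B. Comparison with a rival forecaster*

**Lemma.** Fix a stage $a$. For $t\ge a$, let $\bar p^{(t)}$ be a probability density determined by $\mathfrak B^{(t)}$, and put $\bar R^{(t)}=\mathrm{KL}(p(\cdot|I)\|\bar p^{(t)})$. For every $\ell\ge4$, with probability at least $1-5e^{-\ell}$,

$$\sum_{a\le t<b}R^{(t)}\le\sum_{a\le t<b}\bar R^{(t)}+C\ell^2\qquad\text{for all } b>a. \tag{2.4}$$

*Proof.* Sums run over $a\le t<b$ unless otherwise indicated. Put

$$f_t=\log\frac{\bar p^{(t)}(X_{t+1})}{p^{(t)}(X_{t+1})},\qquad v_t=\int\Big(\sqrt{\bar p^{(t)}}-\sqrt{p^{(t)}}\Big)^2,\qquad V_b=\sum v_t .$$

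Let $\mathbb E_t$ denote expectation given both $I$ and $\mathfrak B^{(t)}$. If some $\bar R^{(t)}$ in (2.4) is infinite, there is nothing to prove. Otherwise $R^{(t)}=\bar R^{(t)}+\mathbb E_tf_t$, so we must bound $\sum\mathbb E_tf_t$.

*Step 1: a bound from the data alone.* Define the increasing function

$$\varphi(f)=4\log\frac{1+e^{f/2}}2=f+4\log\cosh(f/4).$$

Given $\mathfrak B^{(t)}$ alone, $X_{t+1}$ has density $p^{(t)}$. Hence $e^{\varphi(f_t)/4}$ has conditional mean $1-v_t/4\le e^{-v_t/4}$. By Ville's inequality, except with probability $e^{-\ell}$,

$$\sum\varphi(f_t)\le4\ell-V_b\qquad\text{for all }b. \tag{2.5}$$

*Step 2: passage to conditional means.* For $L\ge4$, let $[f]_L$ be $f$ clipped to the interval $[-3,L]$, and put $\lambda=1/(10L)$. We claim that

$$[f]_L+\lambda[f]_L^2\le\varphi(f). \tag{2.6}$$

For $f\le-3$, the left side is at most $-3+9/40<-4\log2\le\varphi(f)$. For $-3\le f\le L$, note that on $x>0$ the function $x^{-2}\log\cosh x$ decreases and $x^{-1}\log\cosh x$ increases. Therefore

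$$4\log\cosh(f/4)\ge f^2L^{-1}\log\cosh1\ge\lambda f^2 .$$

For $f>L$, the claim follows because $\varphi$ increases.

Since $e^{-x-x^2}\le1-x$ for $x\le1/2$, the process$$\exp\Big\{\lambda\sum\big(\mathbb E_t[f_t]_L-[f_t]_L-\lambda[f_t]_L^2\big)\Big\}$$

is a supermartingale when both $I$ and the data are known. For $j=0,1,2,\ldots$ take $L_j=\ell+2j$. By (2.6) and Ville's inequality, except with probability $e^{-\ell-j}$,

$$\sum\mathbb E_t[f_t]_{L_j}\le\sum\varphi(f_t)+10L_j(\ell+j)\qquad\text{for all }b. \tag{2.7}$$

*Step 3: the part removed by clipping.* For $f\ge L\ge4$ we have

$$f-L\le e^{f-L-1}\le e^{-L}(e^{f/2}-1)^2 .$$

It follows that $\mathbb E[(f_t-L)_+|\mathfrak B^{(t)}]\le e^{-L}v_t$. The number $V_{t+1}$ is determined by $\mathfrak B^{(t)}$, so

$$\sum_{t\ge a:\ V_{t+1}\le e^j}\mathbb E_t(f_t-L_j)_+ \tag{2.8}$$

has mean at most $e^{j-L_j}=e^{-\ell-j}$. It is therefore at most 1, except with probability $e^{-\ell-j}$.

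*Step 4: conclusion.* The exceptional probabilities add up to less than $5e^{-\ell}$. Outside these events, fix $b$ and take the least $j\ge0$ with $V_b\le e^j$. Since $f\le[f]_L+(f-L)_+$, the three steps give

$$\sum\mathbb E_tf_t\le4\ell+1+10(\ell+2j)(\ell+j)-V_b\le 27\ell^2+35j^2-V_b .$$

Because $j\le1+\log(1+V_b)$, the quantity $35j^2-V_b$ has a universal upper bound. ∎

## 3. H-theorem for an individual run

• *A. Statement of theorem*

Define the lowest error so far and the cumulative error by

$$\rho_\nu=\min_{\mu\le\nu}R^{(\mu)},\qquad S(\nu)=\sum_{t<\nu}R^{(t)} .$$

A circumflex denotes the least concave majorant on $\{0,1,2,\ldots\}$.

**Theorem 1.** For every model and every $0<\varepsilon<1$, with probability at least $1-\varepsilon$,

$$\sum_{a\le t<b}R^{(t)}\le(b-a)\rho_a+\Gamma_a\quad\text{for all }0\le a<b,\qquad \Gamma_a=C\log^2\frac{a+2}\varepsilon . \tag{3.1}$$

On this event, provided $R^{(0)}<\infty$, we have for all $T\ge1$

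$$0\le\hat S(T)-S(T)\le\Gamma_T , \tag{3.2}$$

$$\sum_{t<T}\big(R^{(t)}-\rho_t\big)\le4\sqrt{S(T)\,\Gamma_T\log(T+2)} . \tag{3.3}$$

Conversely, for arbitrarily large $T$ there is a finite model in which, with probability greater than $1/2$, the left side of (3.1) exceeds $(b-a)\rho_a+c\log^2T$ for some $a<b\le T$.

By (3.3), on almost every run with $R^{(0)}<\infty$ and $S(T)/\log^3T\to\infty$, only a vanishing fraction of the area under the error curve lies above its running minimum. To obtain (3.1) under one specified hypothesis of prior weight $w>0$, replace $\varepsilon$ by $\varepsilon w$ in $\Gamma_a$.

• *B. Proof of the upper bounds*

For each pair $\mu\le a$, apply the Lemma to the rival who stops learning at stage $\mu$, so that $\bar p^{(t)}=p^{(\mu)}$ for $t\ge a$. Take

$$\ell=4+3\log(a+1)+\log(1/\varepsilon).$$

The exceptional probabilities total at most $5e^{-4}\varepsilon\sum_{a\ge0}(a+1)^{-2}<\varepsilon$. This proves (3.1). If $R^{(0)}$ is finite, the case $a=0$ shows that every $R^{(t)}$ is finite.

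Consider the line $x\mapsto S(T)+\Gamma_T+\rho_T(x-T)$. It lies above $S$ for $x\le T$ by the definition of $\rho_T$, and for $x>T$ by (3.1). This proves (3.2).

For (3.3), take $0<\eta\le1$. Divide $[0,T)$ at the points $a_0=0$ and $a_{i+1}=a_i+1+\lfloor\eta a_i\rfloor$. There are at most $4\eta^{-1}\log(T+2)$ intervals. Every $t$ in the interval beginning at $a_i$ satisfies $\lceil t/(1+\eta)\rceil\le a_i$. Hence (3.1) gives

$$S(T)\le\sum_{t<T}\rho_{\lceil t/(1+\eta)\rceil}+\frac A\eta,\qquad A=4\Gamma_T\log(T+2).$$

For each integer $s\ge0$, at most $(1+\eta)(s+1)$ values of $t$ have $\lceil t/(1+\eta)\rceil\le s$. Since $\rho$ is non-negative and non-increasing, the last sum is at most $(1+\eta)\sum_{t<T}\rho_t$.

The left side of (3.3) is therefore at most $\eta S(T)+A/\eta$. If $A\le S(T)$, choose $\eta=\sqrt{A/S(T)}$. Otherwise the trivial bound $S(T)$ suffices. ∎

• *C. Example showing sharpness*

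Let $J$ be large, let $P$ be a prime between $J^{10}$ and $2J^{10}$, and let $1/J\le w\le1/2$. A datum consists of a uniform point $z\in\mathbb F_P$ and symbols $y_1,\ldots,y_J\in\mathbb F_P$.

The hypothesis treats the indices $j$ independently. With prior probability $w$, it declares $y_j$ to be fresh uniform noise. Otherwise $y_j=F_j(z)$, where $F_j$ is a uniformly chosen polynomial of degree less than $2j$. The credibilities remain a product over $j$, and $R^{(\nu)}$ is a sum of $J$ contributions.

Under every hypothesis, the following event has probability $1-O(J^2/P)$. The first $2J$ points $z$ are distinct, and for no noise index $j<J$ do the first $2j+1$ values fit a polynomial of degree less than $2j$.

The values of $F_j$ at $2j$ distinct points are independent and uniform, and they determine $F_j$. Until then, the credibility of noise stays at $w$. The next datum either refutes the polynomial or divides the odds of noise by $P$. On the stated event, and for $\nu\le2J$, the contribution of index $j$ is thus as follows, up to $O(J\log P/P)$.

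| true type | $\nu<2j$ | $\nu=2j$ | $\nu>2j$ |
|---|---|---|---|
| polynomial | $\log P$ | $\log\frac1{1-w}$ | $0$ |
| noise | $0$ | $\log\frac1w$ | $0$ |

Consequently, for every noise index $j$,

$$R^{(2j)}-R^{(2j-1)}=\log(1/w)+o(1). \tag{3.4}$$

Now take $J=4^n$ and $w=2^{-n}$, and replace each datum independently by a blank with probability $1/2$. Blanks leave the credibilities unchanged, and this modification halves the error.

Consider the event that $j$ is a noise index and the $2j$-th non-blank datum is followed by $n$ blanks. It has probability $1/J$, independently for different $j$. One of these events therefore occurs with probability at least $1-1/e$.

Let $a$ be the stage of that non-blank datum. Except with probability $o(1)$, we have $a\le5J$, and (3.4) gives

$$\sum_{t=a}^{a+n}\big(R^{(t)}-R^{(a-1)}\big)=\tfrac12(n+1)\big(n\log2+o(1)\big).$$

Taking $T=6J$ proves the last assertion of Theorem 1. ∎

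The exponent $1/2$ of $S(T)$ in (3.3) is also optimal. Take $w=1/2$, no blanks, and $T=2J+1$. With probability tending to one, the left side of (3.3) is at least $cJ$, while $S(T)=O(J^2\log J)$.

## 4. Expected behavior under a fixed law

• *A. Statement of theorem*

We now average over the data while holding the true law fixed. Put

$$r_I(\nu)=\mathbb E[R^{(\nu)}|I],\qquad D_I(\nu)=\sum_{t<\nu}r_I(t).$$

For countably many hypotheses, $D_I(\nu)$ is the expected gain in the logarithm of the credibility of the truth.

**Theorem 2.** Suppose $g_0<\infty$ and $0<\varepsilon<1$. For all $I$ outside a set of prior probability at most $\varepsilon$, and all $\nu\ge1$,

$$0\le\hat D_I(\nu)-D_I(\nu)\le C\log\frac{(2+D_I(\nu))\log(2+\nu)}\varepsilon . \tag{4.1}$$

• *B. Proof*

We omit the subscript $I$. Almost surely, $D$ is finite and non-decreasing, with $D(0)=0$.

For stages $a<b<c$, put

$$\xi_{abc}=D(c)-D(b)-\frac{c-b}{b-a}\big(D(b)-D(a)\big).$$

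At $b$, the chord of $D$ from $a$ to $c$ exceeds $D$ by $\xi_{abc}(b-a)/(c-a)$.

Let $p^{(s,t)}$ be the Bayesian forecast computed from only the last $s$ of the first $t$ data. Define

$$W=\prod_{t=b}^{c-1}\frac{\prod_{s=a}^{b-1}p^{(s,t)}(X_{t+1})^{1/(b-a)}}{p^{(t)}(X_{t+1})}.$$

A geometric mean of densities has integral at most 1, so $\mathbb EW\le1$. Also $\mathbb E[\log W|I]=\xi_{abc}$. Jensen's inequality gives $\mathbb Ee^{\xi_{abc}}\le1$.

Give the integer $n\ge0$ the weight

$$\kappa(n)=\max\{(j+2)^{-2}(s+2)^{-2}:\ n=j2^s,\ j,s\in\mathbb Z_{\ge0}\}.$$

These weights sum to less than 1. By Markov's inequality, outside a set of prior probability at most $\varepsilon$,

$$\xi_{abc}\le-\log\big(\varepsilon\,\kappa(a)\kappa(b)\kappa(c)\big)\qquad\text{for all }a<b<c. \tag{4.2}$$

Assume (4.2). For an integer $M\ge4$, put

$$G_M=\{j2^s:0\le j\le2M,\ s\ge0\},\qquad \gamma_M(n)=\log\frac1\varepsilon+6\log(2M+2)+6\log(2+\log_2n).$$

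On the positive integers, $\gamma_M(n)/n$ decreases. For $a<b<c$ in $G_M$, the excess of the chord is thus at most $(b/c)\gamma_M(c)\le\gamma_M(b)$.

A finitely supported distribution with mean $b$ is a mixture of distributions with that mean on at most two of its points. Therefore

$$\mathbb E\,D(Z)\le D(b)+\gamma_M(b) \tag{4.3}$$

for every finitely supported $Z$ in $G_M$ whose mean is a positive element $b$ of $G_M$. Here and in the next paragraph, $I$ is held fixed.

Let $Y$ be any finitely supported non-negative integer variable with mean $\nu$. Round it up to $Y'\in G_M$, with $Y'\le(1+1/M)Y$. Round $\nu$ down to $b\in G_M$, with $b\ge(1-1/M)\nu$. Let $Z$ equal $Y'$ with probability $b/\mathbb EY'\ge1-2/M$, and 0 otherwise. Apply (4.3) and take the supremum over $Y$. This gives

$$(1-2/M)\hat D(\nu)\le D(\nu)+\gamma_M(\nu).$$

With $M=4+\lfloor D(\nu)\rfloor$, we obtain $\hat D(\nu)-D(\nu)\le4+2\gamma_M(\nu)$, which implies (4.1). ∎

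• *C. Example*

In Section 3C take $w=1/J$ and no blanks. For $\nu\le2J$ we always have

$$R^{(\nu)}\le-\log q^{(\nu)}(I)=O(J^2\log P),$$

so (3.4) survives averaging over the data. The hypotheses with a noise index $j$ have prior probability at least $1-1/e$. For each of them,

$$\hat D_I(2j)-D_I(2j)\ge\tfrac12\log J-o(1),\qquad D_I(2j)=O(J^2\log J).$$

The logarithmic order in (4.1) is therefore attained.

## 5. All possible mean curves

• *A. Statement of theorem*

Call a real sequence $(g_\nu)_{\nu\ge0}$ *admissible* if one of the following holds:

(a) $g_0\ge0$, and $g_\nu=0$ for all $\nu\ge1$;

(b) $g_\nu\to0$, and for some $\beta>0$ we have $g_\nu-g_{\nu+1}\ge\beta^{\nu+1}$ for all $\nu\ge0$.

**Theorem 3.** A real sequence is the mean learning curve of a model if and only if it is admissible. Every admissible sequence is attained with countably many homogenized hypotheses.

A real sequence $(u_\nu)$ equals $(\mathbb EU^{(\nu)})$ for a model with countably many hypotheses and finite prior entropy if and only if $u_\nu\ge0$ and $(u_\nu-u_{\nu+1})$ is admissible.

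In particular, no difference of $\mathbb EU^{(\nu)}$ of order higher than two has a fixed sign.

• *B. Proof of necessity*

Suppose $g_0<\infty$, and let $X_0$ be an additional datum. Then $g_0-g_\nu=\mathrm{MI}(X_0;\mathfrak B^{(\nu)})$. The infinite sequence of data determines its law, so this information increases to $\mathrm{MI}(X_0;I)=g_0$. Hence $g_\nu\to0$.

If $g_1=0$, then (2.2) gives (a). Suppose that $g_1>0$.

For a measurable set $A$, put $h(I)=\Pr(X_1\in A|I)$ and $s_\nu=\mathbb E\operatorname{Var}(h(I)|\mathfrak B^{(\nu)})$. Some $A$ has $s_1>0$. Otherwise $p(\cdot|I)$ and $p^{(1)}$ would almost surely agree on a countable generating algebra, and $g_1$ would vanish.

Let $I,I'$ be independent draws from the prior. Let $p_\nu,p'_\nu$ be their densities for $\nu$ data, and let $m_\nu$ be the marginal density. By Bayes' theorem and the Cauchy–Schwarz inequality,

$$s_\nu=\tfrac12\mathbb E\Big[(h(I)-h(I'))^2\int\frac{p_\nu p'_\nu}{m_\nu}\Big]\ge\tfrac12\mathbb E\Big[(h(I)-h(I'))^2\Big(\int\sqrt{p_1p'_1}\Big)^{2\nu}\Big]. \tag{5.1}$$

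The equality at $\nu=1$ shows that, with positive probability, both $h(I)\ne h(I')$ and $\int\sqrt{p_1p'_1}>0$. Hence $s_\nu\ge\alpha\gamma^\nu$ for some $\alpha,\gamma>0$.

Given the evidence, the joint law of the next two data and the product of its marginals differ on $A\times A$ by $\operatorname{Var}(h(I)|\mathfrak B^{(\nu)})$. Pinsker's inequality and (2.2) give $g_\nu-g_{\nu+1}\ge2s_\nu^2$. This proves (b).

The necessity in the second assertion follows from (2.3).

• *C. Proof of sufficiency*

For (a), take deterministic hypotheses with distinct outcomes and prior entropy $g_0$.

For (b), put $d_\nu=g_\nu-g_{\nu+1}$, and note that $\beta<1$. The model is divided into blocks with prior weights $w_1,w_2,\ldots$, and each datum displays its block number.

Block 1 consists of deterministic hypotheses with distinct outcomes and conditional prior entropy $\eta$. In block $k\ge2$, the hypothesis is a uniform polynomial $F$ of degree less than $k$ over $\mathbb F_{P_k}$. A datum is $(k,z,F(z))$, where $z$ is uniform on a fixed set of $M_k$ points and $k\le M_k\le P_k$.

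Let $\pi_{k\nu}$ be the probability, within block $k$, that fewer than $k$ distinct points occur in $\nu$ observations and that the next point is new. It depends on $M_k$ but not on $P_k$. Put $x_k=w_k\log P_k$, and let $H(w)$ be the entropy of the weights. The mean learning curve of this model is

$$\tilde g_0=H(w)+w_1\eta+\sum_{k\ge2}x_k,\qquad \tilde g_\nu=\sum_{k\ge2}x_k\pi_{k\nu}\quad(\nu\ge1). \tag{5.2}$$

We choose the parameters in the order $M_k$, $x_k$, $P_k$, $\eta$.

Write $\pi_{k\nu}=\mathbf 1[\nu<k]+e_{k\nu}$. For $\nu<k$ we have $|e_{k\nu}|\le k/M_k$. For $\nu\ge k$, a union bound over sets of $k-1$ points gives

$$0\le e_{k\nu}\le k^{k-1}(k/M_k)^{\nu-k+1}.$$

Fix $0<\tau\le1/4$ with $(1+2\tau)g_1<g_0$. By these estimates, we can choose each $M_k$ so large that

$$|e_{k\nu}|\le\frac{\tau}{2g_1}\beta^{\nu+1}\qquad\text{for all }\nu. \tag{5.3}$$

The requirement $\tilde g_\nu-\tilde g_{\nu+1}=d_\nu$ for $\nu\ge1$ reads

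$$x_{\nu+1}+\sum_{k\ge2}x_k(e_{k\nu}-e_{k,\nu+1})=d_\nu . \tag{5.4}$$

Use the norm $\|x\|=\sup_{k\ge2}|x_k|/d_{k-1}$. We have $\sum_{k\ge2}d_{k-1}=g_1$ and $\beta^{\nu+1}\le d_\nu$. By (5.3), the sum in (5.4) therefore defines an operator of norm at most $\tau$.

The Neumann series gives a solution with $|x_k-d_{k-1}|\le2\tau d_{k-1}$. Thus every $x_k$ is positive, and $\sum x_k<g_0$. The sequences $\tilde g_\nu$ and $g_\nu$ both tend to zero and have the same decrements for $\nu\ge1$. They consequently agree for $\nu\ge1$.

Next choose the primes so large that the weights $w_k=x_k/\log P_k$ satisfy

$$w_1=1-\sum_{k\ge2}w_k>0,\qquad H(w)<g_0-\sum_{k\ge2} x_k .$$

This is possible because we can arrange $w_k\le\delta2^{-k}$ for all $k\ge2$, with $\delta$ arbitrarily small. Finally choose $\eta$ so that $\tilde g_0=g_0$. This proves the first assertion.

Since $\sum_\nu\pi_{k\nu}=k$, the model has $U^{(0)}=\sum_\nu g_\nu$. The same is true in case (a). If $g_\nu=u_\nu-u_{\nu+1}$, then (2.3) gives $\mathbb EU^{(\nu)}=u_\nu-u_\infty$, where $u_\infty=\lim u_\nu\ge0$. Attach to the hypothesis an independent label of entropy $u_\infty$ that has no effect on the data. This proves the second assertion. ∎

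• *D. The balance in the mean*

The theorem also determines the joint mean behavior of Watanabe's three entropies, when they are finite. The number $\bar E=\mathbb E\langle E\rangle^{(\nu)}$ does not depend on $\nu$, and $\mathbb EE^{(\nu)}=\bar E+g_\nu$.

If $\bar E=0$, the hypotheses are deterministic and (a) holds. There is no other restriction on $\bar E\ge0$. The mean extent $\sum_{k\ge2} w_k\log M_k$ in our construction can be made arbitrarily small by enlarging the primes. It can then be raised to the required value by appending independent noise to each datum.

## 6. Inductive entropy in an individual run

• *A. Statement of theorems*

Fix $T\ge1$. Call an integrable random vector $(u_0,\ldots,u_T)$ a *limit path* if there are finite models and scale factors $\Lambda>0$ such that $(U^{(0)},\ldots,U^{(T)})/\Lambda$ converges to it in distribution, with convergence of the means. Put $\mathcal G_\nu=\sigma(u_0,\ldots,u_\nu)$.

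**Theorem 4.** An integrable random vector is a limit path if and only if it is non-negative, $u_0$ is constant, and

$$\mathbb E[u_\nu-u_{\nu+1}|\mathcal G_\nu]\ge0,\qquad \mathbb E[u_\nu-2u_{\nu+1}+u_{\nu+2}|\mathcal G_\nu]\ge0, \tag{6.1}$$

each inequality being required whenever its indices do not exceed $T$. Homogenized hypotheses suffice.

**Theorem 5.** Consider a finite model with equal prior credibilities. Suppose that under each $I$ the variance of $\log p(X_1|I)$ is at most $\sigma^2$. Then, for $\mu\le\nu\le T$,

$$U^{(\nu)}-U^{(\mu)}=-\mathrm{KL}(q^{(\nu)}\|q^{(\mu)})+\mu\big(\langle E\rangle^{(\nu)}-\langle E\rangle^{(\mu)}\big)+\zeta_{\mu\nu}, \tag{6.2}$$

where $\mathbb E\max_{\mu\le\nu\le T}|\zeta_{\mu\nu}|\le8\sigma\sqrt T$.

If in addition all extents are equal, the largest rise of the inductive entropy up to stage $T$ has mean at most $8\sigma\sqrt T$. For homogenized hypotheses, $\zeta_{\mu\nu}=0$.

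• *B. Proof of Theorem 4*

Apply (2.2) and (2.3) with $q^{(\nu)}$ as the prior. This gives (6.1) for $U$, conditionally on $\mathfrak B^{(\nu)}$. Multiply by a bounded, continuous, non-negative function of the rescaled entropies up to stage $\nu$, and pass to the limit. The convergence of the means supplies uniform integrability. This proves necessity.

For sufficiency, put $u_{T+1}=u_T$ and

$$x_k=\mathbb E[u_{k-1}-2u_k+u_{k+1}|\mathcal G_{k-1}]\ge0\qquad(1\le k\le T).$$

Summation by parts gives

$$u_\nu=\mathbb E\Big[u_T+\sum_{k=1}^T(k-\nu)_+\,x_k\ \Big|\ \mathcal G_\nu\Big]. \tag{6.3}$$

Let $\omega_k$ be a finite quantization of $u_k$, and put $\mathcal G'_\nu=\sigma(\omega_1,\ldots,\omega_\nu)$. Identity (6.3) remains true with $\mathcal G'_\nu$, $\mathbb E[u_\nu|\mathcal G'_\nu]$ and $\mathbb E[x_k|\mathcal G'_{k-1}]$ in place of the original objects. As the quantization is refined, the new vectors converge to $u$ in $L^1$.

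By a diagonal argument, it therefore suffices to realize (6.3) when the filtration is generated by a finite-valued sequence $\omega=(\omega_1,\ldots,\omega_T)$.

Take a large prime $P$, and encode each $\omega_k$ in $\mathbb F_P$. Put

$$L=\lfloor\sqrt P\rfloor,\qquad n_k=\lfloor Lx_k\rfloor,\qquad n_*=T+\lfloor Lu_T\rfloor,$$

and let $B$ be the largest possible value of any $n_k$. A hypothesis consists of $\omega$, drawn from its law, and the following polynomials over $\mathbb F_P$, chosen independently and uniformly given $\omega$:

(i) for each $k\le T$, a polynomial $F_k$ of degree less than $k$ with $F_k(0)=\omega_k$;

(ii) for each $k\le T$ and $1\le j\le n_k$, a polynomial $F_{kj}$ of degree less than $k$;

(iii) one polynomial of degree less than $n_*$.

A datum displays a uniform nonzero point $z$ and the values of these polynomials at $z$. The unused positions $(k,j)$, with $n_k<j\le B$, are filled with fresh uniform symbols. Each hypothesis is homogenized.

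With probability tending to one, the first $T$ points are distinct. After $\nu$ observations, the polynomials in (i) then reveal $\omega_1,\ldots,\omega_\nu$. The law of all entries with $k\le\nu$ depends on $\omega$ only through these coordinates. The remaining entries are independent and uniform for every $\omega$.

The posterior law of $\omega$ is therefore its conditional law given $\omega_1,\ldots,\omega_\nu$. Given $\omega$ and the evidence, the polynomials are uniform on an affine space of dimension

$$\sum_k(k-1-\nu)_++\sum_kn_k(k-\nu)_++n_*-\nu .$$

Comparison with (6.3) shows that

$$U^{(\nu)}/(L\log P)=u_\nu+O(1/L).$$

These ratios are bounded even when points coincide, so the means also converge. ∎

• *C. Proof of Theorem 5*

Define the martingale

$$M_\mu=\sum_{t=1}^\mu\big(-\log p(X_t|I)-E(I)\big).$$

For every unrefuted hypothesis, $-\log q^{(\mu)}(I)$ equals $\mu E(I)+M_\mu$ plus a term that depends only on $\mathfrak B^{(\mu)}$. Substitute this in the identity

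$$U^{(\nu)}-U^{(\mu)}=-\mathrm{KL}(q^{(\nu)}\|q^{(\mu)})-\sum_I\big(q^{(\nu)}(I)-q^{(\mu)}(I)\big)\log q^{(\mu)}(I).$$

We obtain (6.2), with

$$\zeta_{\mu\nu}=\mathbb E[M_\mu|\mathfrak B^{(\nu)}]-\mathbb E[M_\mu|\mathfrak B^{(\mu)}].$$

Put $M^*=\max_{\mu\le T}|M_\mu|$. Doob's $L^2$ inequality gives $\|M^*\|_2\le2\sigma\sqrt T$. A second application gives

$$\Big\|\max_{\nu\le T}\mathbb E[M^*|\mathfrak B^{(\nu)}]\Big\|_2\le4\sigma\sqrt T .$$

Every $|\zeta_{\mu\nu}|$ is at most twice this last maximum. ∎

• *D. Example*

Take a prime $P$, an integer $2\le L<P$, and $N=2P^L$ equally credible hypotheses. A datum consists of a uniform $z\in\mathbb F_P$ and a vector in $\mathbb F_P^L$. Half of the hypotheses each specify a constant vector. Each of the others specifies a polynomial $F$ of degree less than $L$, and its vector consists of $F(z)$ followed by $L-1$ noise symbols.

The first datum does not distinguish the two halves, and

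$$U^{(1)}=\log2+\tfrac12(L-1)\log P .$$

Suppose the truth belongs to the second half. With probability tending to one as $P\to\infty$, the next datum has a new point $z$ and refutes the first half. Then

$$U^{(2)}=(L-2)\log P .$$

For large $L$ and $P$, the inductive entropy thus falls to about half of $\log N$ and returns almost to $\log N$. Its expectation does the same under each of these $N/2$ laws. The monotonicity that Watanabe proved for equal prior credibilities along the curve of ideal frequencies therefore does not extend to the actual expectation under a fixed law.

Equation (6.2) accounts for the rise. The first datum might have specified the entire law, and the second datum shows that most of it was noise.

## References and Footnotes

1. S. Watanabe, "Information-theoretical aspects of inductive and deductive inference," *IBM Journal of Research and Development*, **4**, 208 (1960). See especially Sections 1F and 6.
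2. D. V. Lindley, *Annals of Mathematical Statistics*, **27**, 986 (1956).
3. M. H. DeGroot, *Annals of Mathematical Statistics*, **33**, 404 (1962). See also J. Bect and X. Zhu, arXiv:2605.18100 (2026).
4. A. R. Barron, in *Bayesian Statistics 6*, Oxford University Press, 1999; P. Grünwald and W. Kotłowski, "Bounds on individual risk for log-loss predictors," *COLT* (2011).
5. S. Hart and Y. Rinott, "Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality," *Bernoulli*, **28** (2022).
6. O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer, "Monotone learning," *COLT* (2022). For a survey see T. Viering and M. Loog, "The shape of learning curves: a review," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **45** (2023).
7. B. S. Clarke and A. R. Barron, *IEEE Transactions on Information Theory*, **36**, 453 (1990); D. Haussler and M. Opper, *Annals of Statistics*, **25**, 2451 (1997).
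8. J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939; A. R. Barron, *Logically Smooth Density Estimation*, thesis, Stanford University, 1985.
9. See, respectively, V. G. Vovk, *Soviet Mathematics Doklady*, **35**, 656 (1987); D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," preprint (2023); N. Cesa-Bianchi, Y. Mansour and G. Stoltz, *Machine Learning*, **66**, 321 (2007).
10. T. Lattimore, M. Hutter and P. Sunehag, "Concentration and confidence for discrete Bayesian sequence predictors," *Algorithmic Learning Theory* (2013).
11. N. Merhav and M. Feder, *IEEE Transactions on Information Theory*, **41**, 714 (1995).
12. Q. Chen and R. W. Yeung, "Partition-symmetrical entropy functions," *IEEE Transactions on Information Theory*, **62** (2016). The inequalities go back to T. S. Han, *Information and Control*, **36**, 133 (1978).
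13. D. Chernowitz, "Leveraged learning: entropy cleared per bit received," arXiv:2609.08054 (2026).
14. A. Shamir, *Communications of the ACM*, **22**, 612 (1979).
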